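\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{xspace}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\RSiC}{$RSiC$\xspace}
\newcommand{\FF}{\textit{FirstFit}\xspace}
\newcommand{\NF}{\textit{NextFit}\xspace}
\newcommand{\TNF}{\textit{TimeoutNextFit}\xspace}

\title{Renting Servers in the Cloud with Equal Duration Jobs:\\ A Deterministic Lower Bound of $16/9$,\\ and Beating \NF on Small Jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the problem of renting servers in the cloud, jobs arrive online and must be placed irrevocably on servers of unit capacity, so as to minimize the total time for which servers are rented. For jobs of equal duration, Masoori, Narayanan and Pankratov proved that \NF has competitive ratio exactly $2$. We ask how well \emph{any} online algorithm can do on such jobs. Bin packing, whose optimal strict ratio is $5/3$, is a special case. We show that renting servers is strictly harder: every deterministic algorithm has ratio at least $16/9\approx1.778$. We also show that \NF is not optimal for small jobs, on which its ratio is still $2$. Adding a timeout to \NF gives strict ratio at most $1+\frac{4}{5(1-\alpha)}$ when all sizes are at most $\alpha\le1/5$, and at most $9/5$ when all sizes are equal. As $\alpha\to0$ the first bound tends to $9/5$, which we prove to be optimal among deterministic algorithms that put each job on the previous job's server or on a new one. For unrestricted deterministic algorithms and arbitrarily small jobs we prove a lower bound of $5/3$. Whether ratio $2$ can be beaten for arbitrary sizes remains open.
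\end{abstract}

\section{Introduction}

A company rents identical servers from a cloud provider and pays for each of them as long as it runs a job. Suppose that a tiny job arrives shortly before one of the servers would be released. The scheduler can prolong the rental of that server, or it can start a new one. Prolonging is cheaper for the moment, but the money is wasted if a large job arrives next and needs an empty server anyway. Starting a new server is wasteful if the next jobs arrive a little later, when the old server has room for them. Bin packing has no such dilemma. We show that it raises the best possible competitive ratio, even when all jobs run for the same length of time.

The model is the problem of \emph{renting servers in the cloud} (\RSiC), introduced by Li, Tang and Cai~\cite{LTC}. A job has a size in $(0,1]$, an arrival time and a finishing time. Jobs are presented one by one in order of arrival, and each must be assigned at once and permanently to a server. The jobs running on a server at any moment must have total size at most $1$. The cost is the total length of the rental periods. We write $\mu$ for the ratio of the longest to the shortest duration, and study the case $\mu=1$. The competitive ratio compares an online algorithm with the best offline assignment, of cost $OPT$, in which jobs cannot be moved either. The ratio is \emph{strict} if it holds on all inputs, and \emph{asymptotic} if an additive $o(OPT)$ is allowed.

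Masoori, Narayanan and Pankratov~\cite{MNP} analyzed two algorithms for this case. They showed that \NF, which keeps a single server open and replaces it when a job does not fit, has ratio exactly $2$. They also showed that \FF, which is the better of the two for bin packing, has ratio greater than $2.5$. This leaves open what the best algorithm can achieve. To our knowledge no ratio below $2$ was known, and the only lower bounds for all algorithms were those inherited from bin packing, where the optimal strict ratio is $5/3$~\cite{BBDSS}.

The same authors point out that bin packing techniques naturally lead to bounds of the form
\begin{equation}\label{eq:span}
ALG(\sigma)\le\rho\cdot OPT(\sigma)+\delta\cdot span(\sigma),
\end{equation}
where $span(\sigma)$ is the total time during which some job of the input $\sigma$ is running. They regard the last term as the main obstacle to tight results, and compare its removal to the passage from the asymptotic to the strict ratio $1.7$ of \FF in bin packing~\cite{DS}. For equal durations, a version of the Harmonic algorithm satisfies~\eqref{eq:span} with $\rho<1.7$ and a constant $\delta$~\cite{BFMMN}. Our first result implies that no deterministic algorithm attains such a $\rho$ without the span term.

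All of our results concern jobs of equal duration. They are as follows.
\begin{enumerate}
\item Every deterministic online algorithm has asymptotic competitive ratio at least $16/9$ (Theorem~\ref{thm:main}).
\item For every $\alpha>0$, every deterministic online algorithm has asymptotic ratio at least $5/3$ on jobs of size at most $\alpha$ (Theorem~\ref{thm:small}).
\item \NF with a timeout has strict ratio at most $1+\frac{4}{5(1-\alpha)}$ on jobs of size at most $\alpha\le1/5$. This is below $2$ for every $\alpha<1/5$. If all jobs have the same size, which may be large, its strict ratio is at most $9/5$ (Theorem~\ref{thm:ub} and Corollary~\ref{cor:ub}). Arrival times are arbitrary.
\item Among deterministic algorithms that put each job on the previous job's server or on a new one, the optimal ratio for sizes at most $\alpha$ tends to exactly $9/5$ as $\alpha\to0$ (Theorem~\ref{thm:seq} and Corollary~\ref{cor:tight}).
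\end{enumerate}
The optimal deterministic ratio for arbitrary sizes therefore lies in $[16/9,2]$. We do not determine it.

The lower bounds confront the algorithm repeatedly with the dilemma described above, and follow each of its decisions with a short bin packing game. The upper bound needs a new way of bounding $OPT$ from below. The analysis of \NF in~\cite{MNP} compares the algorithm with the total size of the running jobs, rounded up, at each moment. Lemma~\ref{lem:gap} shows that this comparison cannot give a ratio below $2$, even for tiny jobs and an offline algorithm. We use instead the fact that the optimum cannot move jobs, and charge the mistakes of the algorithm to periods in which the optimum is feeding two servers at once.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:general} proves the lower bound for arbitrary sizes. Section~\ref{sec:small} treats small jobs, with the lower bounds first and the algorithm last. Section~\ref{sec:conclusion} lists what remains open.

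\section{Related Work}\label{sec:related}

When all jobs arrive together and have the same duration, \RSiC is online bin packing. There the strict ratio of \FF is $1.7$~\cite{DS}, and the asymptotic ratio of the Harmonic algorithm tends to $1.691\ldots$ as the number of size classes grows~\cite{LL}. Balogh et al.~\cite{BBDSS} gave an algorithm with strict ratio $5/3$, matching an earlier lower bound. Our Lemma~\ref{lem:five} is a variant of that lower bound, arranged so that all bins of the algorithm end up well filled.

For general $\mu$, Kamali and L\'opez-Ortiz~\cite{KL} proved that \NF is $(2\mu+1)$-competitive, and that no deterministic algorithm beats $\mu$ if durations are unknown on arrival. \FF is $(\mu+3)$-competitive~\cite{Ren}. For durations known on arrival, a model studied by Ren and Tang~\cite{RT}, Azar and Vainstein~\cite{AV} showed that the optimal deterministic ratio grows as $\Theta(\sqrt{\log\mu})$. These lower bounds exploit differences between durations and give nothing for $\mu=1$. Buchbinder et al.~\cite[Corollary 4.4]{BFMMN} obtained cost at most $\Pi_k\,\mu\cdot OPT+k\cdot span$, where $\Pi_k$ is the asymptotic ratio of Harmonic with $k$ classes. For $\mu=1$ this is better than $2\cdot OPT$ when $OPT/span$ is large, but not in the worst case. Jobs with several resource demands are treated in~\cite{LMNP,LT}.

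With equal sizes the problem is known as busy time scheduling. If no job interval properly contains another, the greedy algorithm of Flammini et al.~\cite{Fla}, which is \NF, has ratio at most $2$. Mertzios et al.~\cite{Mer} obtained $2-1/g$ offline for these inputs, where $g$ is the number of jobs a server can run at once. Online versions were studied by Shalom et al.~\cite{Sha}. Albers and van der Heijden~\cite{AH} consider online jobs of equal length whose starting times the scheduler may choose, which is a different problem from ours. Timeouts are a standard device in rent-or-buy problems, see for instance~\cite{KMMO}.

\section{Preliminaries}\label{sec:prelim}

Every job has duration $1$. An input is a sequence of jobs $(x_j,s_j)$ with sizes $x_j\in(0,1]$ and arrival times $s_1\le s_2\le\cdots$. Job $j$ is \emph{active} during $[s_j,s_j+1)$. As in~\cite{MNP}, jobs with the same arrival time are also presented one by one. The \emph{load} of a server at time $t$ is the total size of its active jobs. A server is active while its load is positive. After that it is released and never used again.

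We write $ALG$ and $OPT$ both for schedules and for their costs. The cost of a server is $1$ plus the time between its first and last arrivals. Equivalently, costs can be charged to jobs. A job that opens a new server costs $1$. A job arriving at time $s$ that joins an active server whose latest job arrived at time $s'$ costs $s-s'$.

An algorithm is of \emph{\NF type} if it assigns every job either to the server of the previous job or to a new server. \NF itself takes the first option whenever that server is active and the job fits.

\section{Lower Bound $16/9$ for All Deterministic Algorithms}\label{sec:general}

Fix a deterministic online algorithm $ALG$. The adversary builds the input in rounds, together with an offline schedule $OFF$. We first describe the form of a round, which is shared by all our lower bounds.

The input starts with one small job at time $0$. The situation between two rounds is called a \emph{position}. In a position, $t$ denotes the latest arrival time so far. The adversary maintains the following invariant: some server $S$ of $OFF$ received a job at time $t$ and is not full at that time.

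A round has a \emph{delay} $g\in(0,1)$. The adversary chooses $\epsilon>0$ smaller than the free capacity of $S$ and smaller than every job presented so far. Some proofs will require $\epsilon$ to be smaller still. At time $t+g$ it presents a job of size $\epsilon/3$, the \emph{probe}. We say that $ALG$ \emph{extends} if it puts the probe on an active server, and that it \emph{restarts} if it opens a new one.

If $ALG$ extends, the remaining jobs of the round also arrive at time $t+g$, and $OFF$ puts all jobs of the round on new servers. The servers of $ALG$ that were active when the probe arrived are called \emph{old}. Each old server that $ALG$ uses in the round costs it at least $g$, and each new one costs $1$. If $ALG$ restarts, the adversary waits, and the next lemma gives the costs.

\begin{lemma}\label{lem:restart}
Suppose that $ALG$ restarts, and that the remaining jobs of the round arrive at time $t+1$. Suppose that $ALG$ puts these jobs on $c$ servers, and that they can be split into $k$ groups, each of total size less than $1-\epsilon$. Then $OFF$ can serve the round at cost $k$ and keep the invariant. The round costs $ALG$ exactly $c+1-g$ if the probe's server is one of the $c$ servers, and $c+1$ otherwise.
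\end{lemma}
\begin{proof}
Of the jobs that arrived before time $t+1$, only the probe is active at that time. $OFF$ puts the probe and the first group on $S$, which prolongs the rental of $S$ from $t+1$ to $t+2$. Every other group gets a new server. $ALG$ pays $1$ for the probe. It then pays $1-g$ if it uses the probe's server again, and $1$ for every other server.
\end{proof}

In the rest of this section sizes are measured in hundredths, so the capacity is $100$, and we take $\epsilon<1$. We need two packing games. The first is played after a restart.

\begin{lemma}\label{lem:five}
By presenting jobs with a common arrival time, the adversary can force one of the following outcomes.
\begin{itemize}
\item[(i)] $ALG$ puts the jobs on at least two servers, and their total size is at most $99$.
\item[(ii)] $ALG$ puts the jobs on exactly five servers, each of which receives total size at least $43$, and the jobs can be split into three groups of total size at most $99$ each.
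\end{itemize}
\end{lemma}
\begin{proof}
Present $58$ jobs of size $1$. If $ALG$ uses more than one server, we have (i). Otherwise present two jobs of size $43$. Neither fits on the first server.

If $ALG$ puts these two jobs together, present three jobs of size $51$. Each needs a server of its own. Two of the groups consist of $43$, $51$ and five unit jobs, and the third consists of $51$ and $48$ unit jobs.

If $ALG$ separates them, present two jobs of size $58$. Again each needs a server of its own. One group is $\{43,43\}$, and each of the other two consists of $58$ and $29$ unit jobs.
\end{proof}

Call a position \emph{heavy} if every server of $ALG$ that is active at time $t$ received jobs of total size at least $43$ at time $t$. The second game punishes an extension in a heavy position.

\begin{lemma}\label{lem:three}
Suppose that the position is heavy, the delay is $2/3$, and $ALG$ extends. Then the adversary can finish the round, keeping the invariant, so that one of the following holds.
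\begin{itemize}
\item[(i)] The round costs $ALG$ at least $2$ and costs $OFF$ exactly $1$.
\item[(ii)] The round costs $ALG$ at least $11/3$ and costs $OFF$ exactly $2$.
\end{itemize}
\end{lemma}
\begin{proof}
Every old server has load at least $43$ at time $t+2/3$, so no job of size $58$ or more fits on an old server. Let $A$ be the server of the probe. We ignore the probe when adding sizes, since $OFF$ can add it to any group of size at most $99$ without filling the server.

The adversary stops as soon as $ALG$ has used three servers in this round, counting $A$, while the jobs of the round have total size at most $99$. This gives (i). In all other cases $ALG$ will use $A$ and three new servers, and the jobs will form two groups of size at most $99$. This gives (ii).

Present two jobs of size $19$. By the stopping rule we may assume that they use at most one server besides $A$. If there is one, call it $B$.

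\textit{Case 1: $B$ exists and is old.} Present a job of size $58$. It needs a third server, and the total size is $96$.

\textit{Case 2: $B$ is new and has both jobs.} Present two jobs of size $80$. Each needs another new server. Both groups are $\{19,80\}$.

\textit{Case 3: $B$ is new and has one of the jobs.} Now $A$ has load at least $62$. Present a job of size $39$. It does not fit on $A$ and the total size is $77$, so we may assume that it goes to $B$, whose load becomes $58$. Present two jobs of size $58$. Each needs another new server. The groups are $\{19,19,58\}$ and $\{39,58\}$.

\textit{Case 4: both jobs are on $A$.} Now $A$ has load at least $81$. Present a job of size $22$. It goes to a server $B\ne A$.

If $B$ is old, its load is now at least $65$. Present a job of size $39$. It needs a third server, and the total size is $99$.

If $B$ is new, present a second job of size $22$. It does not fit on $A$ and the total size is $82$, so we may assume that it goes to $B$, whose load becomes $44$. Present two jobs of size $58$. Each needs another new server. Both groups are $\{19,22,58\}$.
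\end{proof}

We now combine the two games.

\begin{theorem}\label{thm:main}
For every deterministic online algorithm there are inputs with jobs of equal duration and arbitrarily large $OPT$ on which
\[ALG\ge\frac{16}{9}\cdot OPT-1.\]
\end{theorem}
\begin{proof}
The adversary uses delay $g=2/3$ in heavy positions and $g=7/9$ in all others. Let $\Psi=1/9$ in a heavy position and $\Psi=0$ otherwise. The \emph{gain} of a round is its cost for $ALG$ minus $16/9$ times its cost for $OFF$. We show that every round can be played so that
\begin{equation}\label{eq:gain}
\text{gain}+\Psi_{\text{after}}-\Psi_{\text{before}}\ge0.
\end{equation}
A gain of at least $1/9$ always suffices for this.

\textit{Case 1: $ALG$ restarts.} Play the game of Lemma~\ref{lem:five} at time $t+1$ and apply Lemma~\ref{lem:restart}. In outcome (i) the gain is at least $3-g-16/9\ge4/9$. In outcome (ii), if the probe's server is not one of the five, the gain is $6-16/3=2/3$. If it is one of the five, then these are the only active servers, and the new position is heavy. The gain is then $6-g-16/3=2/3-g$. This equals $0$ if the old position was heavy and $-1/9$ if it was not, so~\eqref{eq:gain} holds.

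\textit{Case 2: $ALG$ extends in a heavy position.} By Lemma~\ref{lem:three} the gain is at least
\[\min\left\{2-\frac{16}{9},\ \frac{11}{3}-\frac{32}{9}\right\}=\frac19.\]

\textit{Case 3: $ALG$ extends in a position that is not heavy.} Present a job of size $100-2\epsilon/3$. Every old server has an active job larger than $\epsilon$, so $ALG$ opens a new server, and pays at least $7/9+1$ in this round. $OFF$ puts this job and the probe on one new server, which is not full. The gain is nonnegative and $\Psi_{\text{before}}=0$.

The initial job costs $1$ in both schedules. Summing~\eqref{eq:gain} over any number of rounds gives $ALG-\frac{16}{9}OFF\ge-\frac79-\frac19$. Finally, $OFF\ge OPT\ge span$, and each round increases the span by at least $2/3$.
\end{proof}

All arrival times in this construction are multiples of $1/9$, so the theorem holds for jobs of duration $9$ with integer arrival times, with additive term $9$. Since $span\le OPT$, we also obtain the following.

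\begin{corollary}
If a deterministic online algorithm satisfies~\eqref{eq:span} with $\delta\ge0$ on all inputs with jobs of equal duration, then $\rho+\delta\ge16/9$.
\end{corollary}

\section{Small Jobs}\label{sec:small}

We return to capacity $1$ and consider jobs of size at most $\alpha$, for a fixed $\alpha>0$. This restriction does not help \NF. Play rounds with any delay $g$, and follow each probe at once by small jobs of total size $1-2\epsilon/3$. \NF extends, since its open server is not full and $\epsilon$ can be taken small enough. It then has to open a new server. Each round costs it $1+g$ and costs $OFF$ only $1$, and $g$ can be arbitrarily close to $1$.

\subsection{Lower Bound for All Deterministic Algorithms}

An algorithm can spread small jobs over several old servers, so an extension is harder to punish than in Section~\ref{sec:general}. We deal with this by changing the job size from round to round.

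\begin{theorem}\label{thm:small}
For every $\alpha>0$, every deterministic online algorithm has asymptotic competitive ratio at least $5/3$ on jobs of equal duration and size at most $\alpha$.
\end{theorem}
\begin{proof}
All rounds have delay $2/3$. Call a position \emph{rigid} if there is an integer $M\ge1/\alpha$ such that
\[\lceil M\ell\rceil+\lceil M\ell'\rceil>M\]
for the loads $\ell,\ell'$ of any two distinct servers of $ALG$ that are active at time $t+2/3$, just before the probe is presented. Let $\Psi=1/3$ in a rigid position and $\Psi=0$ otherwise. Define the gain with $5/3$ in place of $16/9$. As before, it suffices to prove~\eqref{eq:gain}, and a gain of at least $1/3$ always suffices.

In a rigid position let $M$ be as in the definition. Otherwise take any integer $M\ge1/\alpha$. A server of load $\ell$ has room for exactly $M-\lceil M\ell\rceil$ jobs of size $1/M$. Choose $\epsilon$ so small that no old server has room for more than this many jobs of size $(1-\epsilon)/M$. Put $\gamma=1/(2M)$, and also require $\epsilon<\gamma/4$.

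\textit{Case 1: $ALG$ extends.} Present $M$ jobs of size $(1-\epsilon)/M$. $OFF$ pays $1$. The jobs do not all fit on the probe's server, so $ALG$ uses at least two servers in the round. If it uses three or more, it pays at least $2$ and the gain is at least $1/3$.

Suppose that it uses exactly two. Then it pays at least $4/3$. If the position is rigid, two old servers cannot hold the $M$ jobs, and it pays at least $5/3$. Hence~\eqref{eq:gain} holds provided the new position is rigid. When the next probe arrives, only the jobs of the present round are active. The probe's server has $j$ of the $M$ jobs, where $0\le j<M$, and the other server has $M-j$. Let $\ell,\ell'$ be their loads. We have $\ell>0$ because of the probe, and $(M+1)(1-\epsilon)/M>1$. Therefore $(M+1)\ell>j$ and $(M+1)\ell'>M-j$. The ceilings of these two numbers sum to at least $M+2$, so the integer $M+1$ shows that the new position is rigid.

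\textit{Case 2: $ALG$ restarts.} We use Lemma~\ref{lem:restart}. At time $t+1$ present $2M$ equal jobs of total size $1-\gamma$. If $ALG$ puts them on two or more servers, stop. The gain is at least $7/3-5/3=2/3$.

Otherwise present $2M$ further equal jobs, of total size $1+\gamma/2$. Each is larger than $\gamma$, so none fits with the first jobs, and $ALG$ uses $c\ge3$ servers. Taking $M$ jobs of each kind gives two groups of size $1-\gamma/4$. The gain is at least $c+1/3-10/3=c-3$, which suffices if $c\ge4$. If $c=3$, these three servers are the only ones active when the next probe arrives, and any two of them have total load greater than $1$. So the new position is rigid and~\eqref{eq:gain} holds.
\end{proof}

\subsection{Lower Bound for Algorithms of \NF Type}

\begin{theorem}\label{thm:seq}
For every $\alpha>0$, every deterministic online algorithm of \NF type has asymptotic competitive ratio at least $9/5$ on jobs of equal duration and size at most $\alpha$.
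\end{theorem}
\begin{proof}
All rounds have delay $4/5$. If $ALG$ extends, present small jobs of total size $1-2\epsilon/3$. They do not all fit on the probe's server. So $ALG$ pays at least $9/5$, and $OFF$ pays $1$.

Suppose that $ALG$ restarts. Rescale the capacity to an integer $M\ge\max\{9,5/\alpha\}$, and assume that $\epsilon<1$ in these units. Let $\eta$ be the reciprocal of a large integer and let $T=t+1$. The jobs called \emph{tiny} below have positive sizes which, together with the probe, sum to less than $1$. Present:
\begin{enumerate}
\item at time $T$, $M-1$ jobs of size $1$;
\item a tiny job at each of the times $T+\eta,T+2\eta,\ldots,T+1-2\eta$;
\item at time $T+1-\eta$, a job $e$ of size $1$;
\item at time $T+1$, first $M-5$ jobs of size $1$, then a job $z$ of size $5$, then $M-5$ jobs of size $1$;
\item at time $T+1+\eta$, a job $f$ of size $1$;
\item a tiny job at each of the times $T+1+2\eta,\ldots,T+2-\eta$;
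\item at time $T+2$, $M-1$ jobs of size $1$.
\end{enumerate}
$OFF$ uses $S$ for the probe, the tiny jobs, steps 1 and 7, and $M-1$ unit jobs of step 4. The load of $S$ stays below $M$, and its rental is prolonged by $3$. The other jobs have total size $M-2$ and go to one new server, of cost $1+2\eta$.

Consider four stretches of consecutive jobs: from the first job of step 1 to $e$, from $e$ to $z$, from $z$ to $f$, and from $f$ to the last job. The jobs of each stretch are simultaneously active and have total size greater than $M$. An algorithm of \NF type must therefore open a server in each stretch, at a job other than the first of the stretch. These four openings are distinct.

$ALG$ pays $1$ for the probe and at least $1/5$ for the first job of step 1. Each later job costs at least the time since the preceding arrival. These times sum to $2$ and are at most $\eta$ each, so each of the four openings adds at least $1-\eta$. The round thus costs $ALG$ at least $36/5-4\eta$, and it costs $OFF$ exactly $4+2\eta$. Playing many rounds and letting $\eta\to0$ proves the theorem.
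\end{proof}

\subsection{Upper Bound for \NF with a Timeout}

Let $g_j=s_j-s_{j-1}$ be the \emph{gap} of job $j$, with $g_1=\infty$. The algorithm \TNF treats job $j$ as follows.
\begin{itemize}
\item If $g_j>4/5$, it opens a new server. We say that $j$ starts a new \emph{phase}.
\item If $g_j\le4/5$ and $j$ fits on the server of job $j-1$, it puts $j$ there.
\item Otherwise it closes the server of job $j-1$ and opens a new one. We call this an \emph{overflow}.
\end{itemize}
The phases partition the input into stretches of consecutive jobs.

\begin{theorem}\label{thm:ub}
Let $4/5\le\beta\le1$. On every input with jobs of duration $1$ on which each server closed by an overflow has load at least $\beta$ at that moment,
\[\TNF\le\Big(1+\frac{4}{5\beta}\Big)\cdot OPT.\]
\end{theorem}

Before the proof we explain why the usual lower bound on $OPT$ is too weak. Let $L(t)$ be the total size of the jobs active at time $t$.

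\begin{lemma}\label{lem:gap}
For every $\alpha>0$ there are inputs with jobs of equal duration and equal size at most $\alpha$ on which $OPT$ is at least $(2-o(1))\int\lceil L(t)\rceil\,dt$.
\end{lemma}
\begin{proof}
Let $n\gg M\gg1/\alpha$. Present $n$ jobs of size $1/M$ at intervals of $(1-1/n)/M$, the first at time $0$ and the last at time $T$. Any $M+1$ consecutive jobs are active together, for a period of length $1/n$. We always have $L(t)\le2$, so $\int\lceil L(t)\rceil\,dt\le T+2$.

Take any schedule and prolong every rental by $1/M$. This multiplies the cost by at most $1+1/M$. For $t\in[2,T]$, the interval $(t-1-1/M,t]$ contains $M+1$ consecutive arrivals, and these jobs use at least two servers. Hence $(1+1/M)\cdot OPT\ge2(T-2)$.
\end{proof}

We now fix an optimal schedule and split its cost in two. For a server $Q$ of $OPT$, let $I_Q$ be the closed interval from its first to its last \emph{arrival}. It may be a single point. The cost of $Q$ is $1+|I_Q|$. Let $\nu(t)$ be the number of servers $Q$ with $t\in I_Q$, and put
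\[W=\{t:\nu(t)\ge1\},\qquad Z=\{t:\nu(t)\ge2\}.\]
Each of these sets is a finite union of disjoint closed intervals, its \emph{components}. Every arrival time lies in $W$. The first job to arrive in a component of $W$ is called a \emph{leader}. A leader is the first job of its server in $OPT$. Define the \emph{base cost} of job $j$ by
\[b_j=\begin{cases}1&\text{if $j$ is a leader,}\\ g_j&\text{otherwise.}\end{cases}\]
Call a server of $OPT$ \emph{extra} if its first job is not a leader. The gaps of the jobs that are not leaders sum to $|W|$. Hence
\begin{equation}\label{eq:split}
OPT=\sum_jb_j+E,\qquad\text{where}\quad E=\#\{\text{extra servers}\}+\int_Z(\nu(t)-1)\,dt.
\end{equation}

Jobs that arrive within a half-open interval of length $1$ are simultaneously active. Thus, if $K$ is a closed interval that meets $I_Q$, the jobs of $Q$ arriving in $K$ have total size at most $1+\lfloor|K\cap I_Q|\rfloor$. Let $V_K$ be the total size of all jobs arriving in $K$, and let $m_K$ be the number of intervals $I_Q$ that meet $K$. Summing over $Q$ gives
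\begin{equation}\label{eq:vol}
V_K\le m_K+\int_K\nu(t)\,dt,\qquad\text{and}\qquad V_K\le m_K\quad\text{if }|K|<1.
\end{equation}

Call a phase \emph{shared} if one of its jobs arrives at a time in $Z$, and \emph{plain} otherwise. A leader that does not start a phase is an \emph{inner leader}. Let $p$ and $q$ be the numbers of shared and of plain phases. Over all shared phases together, let $r$ be the number of overflows, $u$ the number of inner leaders, $b$ the total base cost, and $V$ the total size of the jobs. The next two lemmas bound the overflows in two different ways.

\begin{lemma}\label{lem:count}
A plain phase has at most as many overflows as inner leaders. For the shared phases,
\[r+p\le u+5E.\]
\end{lemma}
\begin{proof}
Suppose that job $j$ causes an overflow, and that the server being closed was opened by job $i$. Call the jobs $i,\ldots,j$ the \emph{range} of the overflow. They lie in one phase. Two different ranges have at most an endpoint in common.

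The jobs of the range that are active at time $s_j$ have total size greater than $1$. Hence there is an $h$ with $i<h\le j$ such that jobs $h-1$ and $h$ are on different servers of $OPT$. If $h$ is a leader, it is an inner leader, and we charge the overflow to it. No leader is charged twice.

If $h$ is not a leader, we claim that $s_{h-1}\in Z$ or $s_h\in Z$. This is clear if $s_{h-1}=s_h$. Otherwise $[s_{h-1},s_h]\subseteq W$, and some $I_Q$ contains the midpoint of this interval. The endpoints of $I_Q$ are arrival times, so $I_Q$ contains both $s_{h-1}$ and $s_h$. One of the two jobs is not on $Q$, which proves the claim. The statement about plain phases follows.

For a component $J$ of $Z$, let $r_J$ and $p_J$ be the numbers of ranges and of phases that contain a job arriving in $J$. We have shown that $r+p\le u+\sum_J(r_J+p_J)$. Put $y_J=\int_J(\nu(t)-1)\,dt$, and note that $y_J\ge|J|$ and $m_J\ge2$.

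Of the $m_J$ intervals $I_Q$ that meet $J$, at most one begins before $J$, since $J$ is a component of $Z$. Order these servers by their first jobs. Every server but the first then has its first job in $J$. It is extra, because the first server has an earlier job in the same component of $W$. Therefore $E\ge\sum_J(m_J-1+y_J)$, and it remains to prove
\begin{equation}\label{eq:local}
r_J+p_J\le5(m_J-1+y_J).
\end{equation}

The jobs arriving in $J$ are consecutive. Of the ranges counted by $r_J$, at most one begins before these jobs and at most one ends after them. Each other range belongs to a different closed server, whose jobs all arrive in $J$ and have total size at least $\beta\ge4/5$. Also, consecutive phases are more than $4/5$ apart. Thus
\[r_J\le2+\Big\lfloor\frac54V_J\Big\rfloor\qquad\text{and}\qquad p_J\le1+\frac54|J|\le1+\frac54y_J.\]

\textit{Case 1: $|J|<1$.} By~\eqref{eq:vol} we have $r_J\le2+\lfloor5m_J/4\rfloor$, which is at most $4(m_J-1)$ for every integer $m_J\ge2$. Adding $p_J\le(m_J-1)+5y_J$ gives~\eqref{eq:local}.

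\textit{Case 2: $|J|\ge1$.} By~\eqref{eq:vol} we have $V_J\le m_J+y_J+|J|\le m_J+2y_J$. Hence $r_J+p_J\le3+\frac54m_J+\frac{15}{4}y_J$. This is at most $5(m_J-1+y_J)$ as soon as $\frac{15}{4}m_J+\frac54y_J\ge8$, which holds because $m_J\ge2$ and $y_J\ge1$.
\end{proof}

\begin{lemma}\label{lem:volume}
$\beta r\le V\le b+E+q/5$.
\end{lemma}
\begin{proof}
The first inequality holds because each overflow in a shared phase closes a different server of that phase, with load at least $\beta$.

For the second, take a maximal run of consecutive shared phases. Let $i$ be its first job, and let $K$ be the interval from its first to its last arrival. Different runs have disjoint intervals $K$. Let $E_K$ be the number of extra servers whose first job arrives in $K$, plus $\int_{Z\cap K}(\nu(t)-1)\,dt$. The numbers $E_K$ sum to at most $E$.

Suppose first that $i$ is a leader. Then every $I_Q$ that meets $K$ begins in $K$, so $m_K$ counts the leaders of the run and the extra servers that begin in $K$. The gaps of the other jobs of the run sum to $|W\cap K|$. By~\eqref{eq:vol},
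\[V_K\le\sum_{j\text{ in the run}}b_j+E_K.\]

Now suppose that $i$ is not a leader. Then job $i-1$ ends a plain phase, so $\nu(s_{i-1})=1$. An interval $I_Q$ that meets $K$ and begins before $K$ contains $s_{i-1}$, so there is at most one such interval. The previous count changes in two ways: $m_K$ includes this interval, and $|W\cap K|$ does not include the gap $g_i=b_i$. The bound on $V_K$ therefore grows by at most $1-g_i<1/5$. Each plain phase directly precedes at most one run, and summing over the runs finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Put $\kappa=4/(5\beta)$, so that $4/5\le\kappa\le1$. A job that starts a phase costs the algorithm $1$ and has $b_j>4/5$. Any other job costs at most $g_j$, plus $1$ if it causes an overflow. Here $g_j\le4/5=b_j-1/5$ if $j$ is an inner leader, and $g_j=b_j$ otherwise.

By Lemmas~\ref{lem:count} and~\ref{lem:volume}, the shared phases together cost at most
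\[b+\frac{p-u}{5}+r=b+\frac{r+p-u}{5}+\frac45r\le b+E+\kappa V\le(1+\kappa)(b+E)+\frac q5.\]

In a plain phase, Lemma~\ref{lem:count} lets us move the cost $1$ of each overflow to a different inner leader. Every job except the first then costs at most $\frac95b_j$. The first job costs $1\le\frac95b_j-\frac{11}{25}$. So the plain phases together cost at most $1+\kappa$ times their base cost, minus $11q/25$. Adding the two bounds and using~\eqref{eq:split}, the total cost is at most $(1+\kappa)(\sum_jb_j+E)=(1+\kappa)\cdot OPT$.
\end{proof}

\begin{corollary}\label{cor:ub}
For jobs of equal duration and size at most $\alpha\le1/5$, the strict competitive ratio of \TNF is at most $1+\frac{4}{5(1-\alpha)}$. For jobs of equal duration and equal size it is at most $9/5$.
\end{corollary}
\begin{proof}
In the first case take $\beta=1-\alpha$. In the second, rounding the common size $x$ up to $1/\lfloor1/x\rfloor$ changes neither the feasible schedules nor the behavior of the algorithm, and then we can take $\beta=1$.
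\end{proof}

\TNF is of \NF type, so together with Theorem~\ref{thm:seq} this gives a tight bound.

\begin{corollary}\label{cor:tight}
For jobs of equal duration and size at most $\alpha$, the optimal competitive ratio of deterministic algorithms of \NF type, whether strict or asymptotic, tends to $9/5$ as $\alpha\to0$.
\end{corollary}

\section{Conclusion}\label{sec:conclusion}

Renting servers for jobs of equal duration is strictly harder for deterministic online algorithms than bin packing: the optimal ratio is at least $16/9$. For small jobs \NF is not optimal. As the job sizes tend to zero, the optimal deterministic ratio lies between $5/3$ and $9/5$, and it is exactly $9/5$ for algorithms of \NF type.

The main open question is whether some algorithm beats $2$ for arbitrary sizes. Such an algorithm cannot be of \NF type, as the bin packing sequence $\frac12,\epsilon,\frac12,\epsilon,\ldots$ shows. By Lemma~\ref{lem:gap}, its analysis cannot rest on the rounded load alone. The gap for small jobs is also open. Finally, our adversaries react to the decisions of the algorithm, so the lower bounds do not extend to randomized algorithms against an oblivious adversary.

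\end{document}
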